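# Pairing Removes Bad Basins Only When the Generator Memorizes

Claude

*Autonomous unpublished manuscript*

## Abstract

The relativistic pairing GAN (RpGAN) is known to have no bad basins when its generator can send $n$ latent points to $n$ arbitrary targets. Generation requires much less, since the data only have to be produced in some order. We prove that the assumption nevertheless cannot be weakened. If a generator produces every data set in some order, then either it produces every order, or RpGAN has a basin whose depth is a $1-2/n$ fraction of the range of the loss. For i.i.d. data and generators of vanishing Rademacher complexity, fitting only part of the data gives a mode-collapse basin of constant depth. For $L$-Lipschitz generators on a $k$-dimensional latent grid, the threshold is exactly $L=n^{1/k}$. At this value RpGAN has no bad basin, and at any fixed smaller multiple of $n^{1/k}$ the largest depth tends to the full range. With the same generators, every basin of JS-GAN has depth $O(n^{-1/k})$. Below the threshold, the known ranking of the two losses is therefore reversed.

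## 1 Introduction

Mode collapse in generative adversarial nets (GANs) is often explained by bad basins of the loss. Sun, Fang and Schwing [1] made this precise for $n$ distinct data points. The original JS-GAN, like other separable GANs (SepGANs), has $n^n-n!$ sub-optimal strict local minima. For RpGAN [2], a global minimum can be reached from every point without raising the loss. R3GAN [3] cites this theorem as its reason for adopting RpGAN.

On the optimization side, the theorem assumes that the generator can map each latent point to any target. On the statistics side, one wants a generator that cannot do this, and [1, App. G.3] attributes generalization to the generator's restricted power. We ask how far the generator can be restricted before the theorem fails. Table 1 summarizes the answer.

**Table 1:** Logistic loss. Both losses take values in $[-\log 2,0]$.

| Generator | JS-GAN | RpGAN |
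|---|---|---|
| Memorizes all data [1] | $n^n-n!$ bad minima | depth $0$ |
| Fits all data, does not memorize | | depth $\ge(1-2/n)\log 2$ for some data |
| Vanishing Rademacher complexity | | collapse basins of constant depth |
| Lipschitz constant $\eta n^{1/k}$, $\eta<1$ | depth $O(n^{-1/k})$ | depth $(1-o(1))\log 2$ |

**Challenges and our solutions.** First, a restricted generator can create local minima for any loss, so their existence does not separate the losses. We measure their depth instead. Second, a lower bound for all architectures cannot use the form of the generator. We use the randomness of the pairing, which ties a large random set of samples into one cycle. Third, an upper bound for SepGAN must rearrange all the samples under the constraint. We route them through a sorted list, a few at a time.

**Our contributions.**

- *Can the assumption on the generator be weakened?* No. Without it there are basins of almost full depth, both for worst-case data (Theorem 1) and for i.i.d. data (Theorem 2).
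- *Are these basins mode collapse?* For generators of vanishing Rademacher complexity, collapse onto a part of the data is a deep basin (Theorem 3).
- *Is pairing the cause?* For Lipschitz generators we find the exact threshold for RpGAN, and prove that SepGAN stays shallow below it (Theorem 4).

Appendix A reviews related work.

## 2 Difference of Fitting and Memorizing

Let $X=(x_1,\dots,x_n)$ be distinct points of $\mathbb R^d$, and let $\|\cdot\|$ be the sup norm. For generated points $Y=(y_1,\dots,y_n)$, the losses of [1] are

$$g_{\rm R}(Y)=\frac1n\sup_f\sum_i h\big(f(x_i)-f(y_i)\big),\qquad g_{\rm SP}(Y)=\frac1{2n}\sup_f\sum_i\big[h_1(f(x_i))+h_2(-f(y_i))\big],$$

where $f$ ranges over continuous functions.

**Assumption 2.1.** $h$ is concave, $H:=-h(0)>0$, and $\sup h=\sup h_1=\sup h_2=0$.

Put $\xi(\nu)=\sup_t[h_1(t)+\nu h_2(-t)]$ and $H'=-\xi(1)/2$. The losses take finitely many values, in $[-H,0]$ and $[-H',0]$ respectively. For the logistic loss, $H=H'=\log 2$.

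Fix latent points $z_1,\dots,z_n$ and a generator $G_w$ that is continuous in $w$. Its *output set* is $\mathcal Y=\{(G_w(z_1),\dots,G_w(z_n))\}_w$. We allow any nonempty $\sigma$-compact set $\mathcal Y$ that does not depend on the data.

**Definition 2.1.** $Y$ *fits* $S\subseteq[n]$ if $\{y_i:i\in S\}=\{x_i:i\in S\}$, and $\mathcal Y$ fits $S$ if one of its elements does. $\mathcal Y$ *memorizes* $X$ if $X\in\mathcal Y$.

Fitting $[n]$ suffices to attain the least possible value of either loss. The parameter-space theorem of [1] assumes that every $X$ is memorized.

**Definition 2.2.** For a loss $g$, the *depth* of $Y\in\mathcal Y$ is the infimum of $\max_t g(Y(t))-g(Y)$ over continuous paths in $\mathcal Y$ from $Y$ to a minimizer of $g$ on $\mathcal Y$. It is $\infty$ if there is no such path. Let $\Delta_{\rm R}$ and $\Delta_{\rm SP}$ be the largest depths for the two losses. Let $\Delta_{\rm R}(S)$ be the largest depth for the RpGAN problem that keeps only the indices in $S$ and is normalized by $|S|$.

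Depth zero is the global-min-reachability of [1]. A path of parameters gives a path in $\mathcal Y$, so our lower bounds also hold in parameter space.

## 3 Intuition and Toy Results

Draw an arrow $i\to j$ whenever $y_i=x_j$. Let $\mathrm{cyc}(Y)$ be the number of indices on directed cycles.

**Claim 3.1** ([1, App. J]). $g_{\rm R}(Y)=-H\,\mathrm{cyc}(Y)/n$.

Thus RpGAN rewards a cycle only while all of its points are in place. Let $s=\min_{i\ne j}\|x_i-x_j\|$.

**Lemma 3.2.** Let $C$ be a cycle of $Y\in\mathcal Y$.

(a) If $0<\max_{i\in C}\|y'_i-y_i\|\le s/3$, then no index of $C$ is cyclic in $Y'$.

(b) If no minimizer on $\mathcal Y$ agrees with $Y$ on $C$, then $\mathrm{depth}(Y)\ge H(\mathrm{cyc}(Y)+|C|-n)/n$.

*Proof.* In (a), each arrow out of $C$ is unchanged or has disappeared, and at least one has disappeared. So every walk starting in $C$ reaches a dead end. In (b), every path to a minimizer contains a point $Y'$ as in (a), and $\mathrm{cyc}(Y')\le n-|C|$. $\square$

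**Monotone generator.** Take $\mathcal Y=\{y_1\le\dots\le y_n\}$, $X=(2,3,\dots,n-1,1,0)$ and $Y=(1,2,\dots,n)$. The only minimizer is $(0,1,\dots,n-1)$. JS-GAN reaches it by moving the points left one at a time, and its loss rises by at most $(\log 2)/n$. For RpGAN, the first $n-1$ indices form one cycle, so the loss must rise by at least $(1-2/n)H$.

**Random pairing.** Long cycles are typical, because a fit chosen without regard to the pairing gives a uniformly random permutation. The indices on such a cycle are also a random sample of the latent points. A generator that cannot fit random labels behaves on the other latent points as it does on this sample. The cycle therefore holds the whole generator in place.

## 4 Main Theoretical Results

### 4.1 Results for Arbitrary Generators

**Theorem 1.** Let $n\ge3$ and let $\Omega\subseteq\mathbb R^d$ be infinite. Suppose $\mathcal Y$ fits $[n]$ for every $X$ made of distinct points of $\Omega$. Then either $\mathcal Y$ memorizes every such $X$, or $\Delta_{\rm R}\ge(1-2/n)H$ for some such $X$.

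For the next two theorems, the $x_i$ are i.i.d. from an atomless distribution $\mu$, the set $\mathcal Y$ may depend on $n$, and $n\to\infty$. We write $o_P(1)$ for a quantity that tends to $0$ in probability.

**Theorem 2.** Fix $\varepsilon\in(0,1/4)$ and an integer $K\ge4/\varepsilon^2$. Partition $\mathbb R^d$ into $K$ Borel classes of mass $1/K$, and let $S_t$ index the data in the first $t$ classes. Suppose that $\mathcal Y$ fits each $S_t$ with $t\ge\varepsilon K$, with probability tending to $1$. Let $\delta_n$ be the probability that no $Y\in\mathcal Y$ puts $y_i$ in the class of $x_i$ for at least $(1-4\varepsilon)n$ indices. Then

$$\max_{\varepsilon K\le t\le K}\Pr\big[\Delta_{\rm R}(S_t)\ge(1-\varepsilon)H\big]\ \ge\ \varepsilon\delta_n/K^2-o(1).$$

Remark 1: The classes of the $x_i$ are independent uniform labels. So either the generator fits almost all of $n$ random labels, or some sub-population gives a basin of almost full depth with probability bounded away from zero.

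A stronger restriction on the generator gives basins with high probability. Define the Rademacher complexity

$$\mathcal R(\mathcal Y)=\sup_u\ \mathbb E\sup_{Y\in\mathcal Y}\Big|\frac1n\sum_i\zeta_i\,u(y_i)\Big|,$$

where the $\zeta_i$ are independent uniform signs and $u:\mathbb R^d\to[0,1]$ is $1$-Lipschitz. This is the usual measure of how well the $n$ outputs predict the outputs on fresh latent samples. We say that $Y$ *collapses onto* $A$ if $\frac1n\sum_i\min\{1,\mathrm{dist}(y_i,A)\}=o_P(1)$.

**Theorem 3.** Suppose $\mathcal R(\mathcal Y)\to0$. Let $A$ be closed with $\beta=\mu(A)\in(0,1)$, and let $S=\{i:x_i\in A\}$. Suppose $\mathcal Y$ fits both $S$ and $[n]$ with probability tending to $1$. Let $Y^0\in\mathcal Y$ fit $S$, with $(y_i^0)_{i\in S}$ chosen from $S$ and the unordered set $\{x_i:i\in S\}$ alone. Let $V_n$ be the fraction of $S$ on the longest cycle inside $S$. Then:

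(i) $Y^0$ collapses onto $A$.

(ii) $\mathrm{depth}(Y^0)\ge(\beta V_n-o_P(1))H$, and $\Pr[V_n\le\theta]\le\theta+o(1)$ for every $\theta\in(0,1)$.

(iii) If $h$ is nondecreasing, (ii) also holds when the discriminator is restricted to $M_n$-Lipschitz functions, provided $M_ns/n\to\infty$ in probability.

Remark 2: The mean of $V_n$ tends to $0.624\ldots$ [4]. The loss in (iii) is continuous, so the basins are not caused by the jumps of $g_{\rm R}$. If $\mu$ has a bounded density, $M_n=n^4$ suffices.

**Example 4.1.** Let $\mu$ live on $[0,1]$, let the $z_i$ be distinct reals, and let

$$G(z)=a_0+\sum_{j=1}^Na_j\tanh(b_jz+c_j),\qquad N\ge n,\qquad \sum_{j=0}^N|a_j|\le B.$$

For $B=2$ this net fits every $S$. For $2\le B=o(n)$ Theorem 3 applies, however large the width $N$ is. For $B=n$ the net memorizes every $X$.

### 4.2 Results for Lipschitz Generators

Let $n=m^k$ with $k$ fixed, and let the latent points form the grid $\{1/m,\dots,1\}^k$. Define

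$$\mathcal Y_\eta=\{Y\in([0,1]^d)^n:\ \|y_i-y_j\|\le\eta\text{ whenever }z_i,z_j\text{ are grid neighbours}\}.$$

This convex set is the output set of the generators into $[0,1]^d$ that have Lipschitz constant at most $L=\eta\,n^{1/k}$ from $\ell_1$ to $\ell_\infty$.

**Theorem 4.** Let $\mathcal Y=\mathcal Y_\eta$, and let the data be distinct points of $[0,1]^d$. In (ii) and (iii), let them be i.i.d. from an atomless $\mu$ whose support has diameter $1$.

(i) If $\eta\ge1$, then $\Delta_{\rm R}=0$.

(ii) If $\eta\in(0,1)$ is fixed, then $\Delta_{\rm R}\to H$ in probability. Moreover, for every $\varepsilon>0$ there is $\kappa>0$ such that, with probability tending to $1$, some $Y$ has depth at least $(1-\varepsilon)H$ and loss at least $\kappa$ above the minimum.

(iii) Let $\eta\to0$ with $\eta^{-d}=o(\min\{m,\sqrt n\})$, and let $A$ be closed with $\beta=\mu(A)\in(0,1)$. Then some $Y^0$ collapses onto $A$ and has depth at least $(\beta-o_P(1))H$. Every path from $Y^0$ to a minimizer reaches loss $-o_P(1)$.

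(iv) For all $\eta\in(0,1]$, all $n$ and all data, $\ \Delta_{\rm SP}\le7(3/\eta)^dH'\,n^{-1/k}$.

Remark 3: The bound in (iv) tends to $0$ throughout the regimes of (ii) and (iii). The generators there also have enough capacity, since the minimum of $g_{\rm R}$ is $-(1-o_P(1))H$ by Lemma D.1.

### 4.3 Discussion of Implications

Sun et al. [1, Sec. 4.3] motivate their comparison by escape times, which for Langevin dynamics grow exponentially with depth [5]. By this measure, pairing removes shallow basins when the generator memorizes, and creates the deepest possible basins just below that point. In Theorem 4(iii), the dropped modes can be recovered only after the loss has climbed to its maximum, up to $o_P(1)$.

As in [1], the pairing is fixed. Averaging over all pairings does not restore the guarantee. The loss becomes $\sup_f n^{-2}\sum_{i,j}h(f(x_i)-f(y_j))$. Suppose $h$ is nondecreasing and every $y_j$ is a data point. Moving some $y_j$ slightly lets the discriminator cancel all of its terms, including one equal to $h(0)$, so the loss strictly increases. All $n^n-n!$ bad minima of JS-GAN return.

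Our results concern an optimal discriminator. They show that deep basins exist, and do not show that training from a random start enters them.

## 5 Conclusion

We asked whether the benign landscape of RpGAN extends to generators that fit the data without memorizing it. It does not: the largest depth jumps from zero to almost the full range of the loss. For generators of vanishing Rademacher complexity, deep basins include mode collapse. For Lipschitz generators below the threshold, SepGAN has the shallower landscape.

## Appendix A. Related Work

**Landscapes of GANs.** The closest work is [1]. We take from it the model, Claim 3.1 and the descent argument in Theorem 4(i). Huang et al. [3] prove local convergence of RpGAN with gradient penalties. No et al. [6] exclude spurious stationary points for WGAN with an infinitely wide generator. Becker et al. [7] find local minima with kernel discriminators. Lin et al. [8] observe experimentally that the relativistic loss does not remove many-to-one collapse. We know of no earlier lower bound on the generator capacity that the RpGAN guarantee needs.

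**Lipschitz generators.** Salmona et al. [9] show that a small Lipschitz constant prevents a generator from approximating multimodal distributions. That obstruction concerns the value of the global minimum. Ours concerns the paths to it, and holds even when the fit is exact.

**Random labels.** Fitting random labels is the test of memorization used in [10]. The symmetrization step in Appendix C is standard; see [11].

## Appendix B. Proofs of Theorems 1 and 2

### B.1 Proof of Theorem 1

Suppose that $\mathcal Y$ contains some, but not all, tuples of distinct points of $\Omega$. Since $\Omega$ is infinite, any two such tuples are joined by a chain of such tuples in which one coordinate changes at a time. Hence there are such tuples $Y\in\mathcal Y$ and $Y'\notin\mathcal Y$ that differ in a single coordinate $j$.

Put $x_j=y'_j$, and let $(x_i)_{i\ne j}$ be a cyclic shift of $(y_i)_{i\ne j}$. Then $C=[n]\setminus\{j\}$ is a cycle of $Y$. Every minimizer fits $[n]$, so a minimizer that agreed with $Y$ on $C$ would equal $Y'$. This is impossible, and Lemma 3.2(b) gives depth at least $(n-2)H/n$. $\square$

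### B.2 Proof of Theorem 2

**Lemma B.1.** Let $A$ be Borel and $S=\{i:x_i\in A\}$. Condition on $S$, on the unordered set $\{x_i:i\in S\}$, and on $(x_i)_{i\notin S}$. If $Y$ fits $S$ and $(y_i)_{i\in S}$ is determined by this information, then the arrows form a uniformly random permutation of $S$. In particular, the cycle through a given index has length uniform on $\{1,\dots,|S|\}$.

*Proof.* All assignments of the unordered set to $S$ are equally likely. The last statement is a classical property of uniform permutations. $\square$

Put $n_t=|S_t|$, $t_0=\lceil\varepsilon K\rceil$ and $\gamma=\varepsilon/K$. Let $E$ be the event that:

- $\mathcal Y$ fits $S_t$ for all $t\ge t_0$;
- $n_{t_0}\le2\varepsilon n$;
- $n_t\ge(1-\varepsilon/4)n_{t+1}>0$ for $t_0\le t<K$.

We have $n_t/n\to t/K$, $\ t_0/K<2\varepsilon$, and $t/(t+1)>1-\varepsilon/4$ for $t\ge t_0$. Hence $\Pr[E]\to1$.

For $t_0\le t<K$, call $Y\in\mathcal Y$ *stuck* if it fits $S_t$, and every $Y'\in\mathcal Y$ that fits $S_{t+1}$ differs from it on more than $\gamma n_t$ indices of $S_t$. Let $F_t$ be the event that $E$ holds and a stuck $Y$ exists.

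**Step 1: A stuck point often gives a deep basin.** Whether $F_t$ holds, and which $Y$ are stuck, does not depend on the order of the data within $S_t$. On $F_t$, choose the stuck $Y$ for which $(y_i)_{i\in S_t}$ is lexicographically first. By Lemma B.1, with conditional probability at least $\gamma$ it has a cycle $C\subseteq S_t$ with $|C|\ge(1-\gamma)n_t$.

The minimizers of the problem on $S_{t+1}$ fit $S_{t+1}$, so none of them agrees with $Y$ on $C$. By Lemma 3.2(b),

$$\Delta_{\rm R}(S_{t+1})\ge H\,\frac{(2-\gamma)n_t-n_{t+1}}{n_{t+1}}\ge(1-\varepsilon/2-\gamma)H\ge(1-\varepsilon)H.$$

Thus $\Pr[F_t]\le P/\gamma$, where $P$ is the maximum in the theorem.

**Step 2: Without stuck points, the labels are fitted.** Suppose that $E$ holds and no $F_t$ does. Then there are $Y^{t_0},\dots,Y^K\in\mathcal Y$ such that $Y^t$ fits $S_t$, and $Y^{t+1}$ differs from $Y^t$ on at most $\gamma n$ indices of $S_t$. Let $e_t$ count the indices $i\in S_t$ for which $y^t_i$ is not in the class of $x_i$.

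The point $Y^{t+1}$ sends at most $\gamma n$ indices of $S_t$ into class $t+1$. It is a bijection onto the data of $S_{t+1}$, so equally many indices of $S_{t+1}\setminus S_t$ miss that class. Hence $e_{t+1}\le e_t+2\gamma n$, and

$$e_K\le2\varepsilon n+2K\gamma n=4\varepsilon n.$$

Therefore $\delta_n\le\Pr[E^c]+KP/\gamma=o(1)+K^2P/\varepsilon$. $\square$

## Appendix C. Proofs of Theorem 3 and Example 4.1

### C.1 Proof of Theorem 3

**Step 1: The long cycle is a random set.** By Lemma B.1, $Y^0$ induces a uniform permutation of $S$. When $\mathcal Y$ does not fit $S$, use an independent uniform permutation instead. Let $C$ be a longest cycle, with ties broken at random, and put $p=|C|/n$.

Lemma B.1 gives the bound on $V_n$. It follows that $p=\beta V_n+o_P(1)$ and that $1/p$ is bounded in probability. The law of $C$ is invariant under relabelling of the indices, so given $p$ it is a uniform subset of size $pn$.

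**Step 2: The cycle is representative.** Put $u(y)=\min\{1,\mathrm{dist}(y,A)\}$ and

$$\Xi=\sup_{Y\in\mathcal Y}\Big|\frac1n\sum_i(\mathbf 1_C(i)-p)\,u(y_i)\Big|.$$

Given $p$, couple $\mathbf 1_C$ with i.i.d. Bernoulli$(p)$ variables $b_i$ by adding or removing random elements. The two vectors differ in at most $\sqrt n$ places in expectation. With an independent copy $b'$, Jensen's inequality gives

$$\mathbb E\sup_Y\Big|\sum_i(b_i-p)u(y_i)\Big|\le\mathbb E\sup_Y\Big|\sum_{i:\,b_i\ne b_i'}\zeta_iu(y_i)\Big|\le n\,\mathcal R(\mathcal Y).$$

The second inequality is Jensen's again, averaging over the unused signs. So $\mathbb E\,\Xi\le\mathcal R(\mathcal Y)+n^{-1/2}$, and $\Xi=o_P(1)$.

**Step 3: While the cycle stays, the generator is collapsed.** Put $r=s/3$, which is $o_P(1)$. Call $Y\in\mathcal Y$ *pinned* if $\|y_i-y^0_i\|\le r$ for all $i\in C$. A pinned $Y$ has $u(y_i)\le r$ on $C$, so

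$$\frac1n\sum_iu(y_i)\le a:=r+\Xi/p=o_P(1).$$

Taking $Y=Y^0$ proves (i).

We may assume $a\le1$. Put $\rho=\sqrt a\ge r$. A pinned $Y$ has at most $\rho n$ points at distance at least $\rho$ from $A$. Say that $y_i$ *reaches* $x_j$ if $\|y_i-x_j\|<r$. Each $y_i$ reaches at most one data point. Hence a pinned $Y$ reaches at most $en$ data points outside $A$, where

$$e=\rho+\tfrac1n\#\{j:0<\mathrm{dist}(x_j,A)<2\rho\}.$$

Since $\mu\{0<\mathrm{dist}(\cdot,A)<\delta\}\to0$ as $\delta\to0$, we have $e=o_P(1)$.

**Step 4: The barrier.** With probability tending to $1$, every minimizer reaches all $(1-\beta+o_P(1))n$ data points outside $A$, and so is not pinned. On any path from $Y^0$ to a minimizer, take a point $Y$ with $\max_{i\in C}\|y_i-y_i^0\|=r$. This $Y$ is pinned.

Form $\hat Y$ by moving each $y_i$ that reaches a data point onto that point. Each arrow out of $C$ in $\hat Y$ is the original one or is absent, and at least one is absent. So no index of $C$ is cyclic in $\hat Y$. The data point of every cyclic index is reached, which gives

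$$\mathrm{cyc}(Y)\le\mathrm{cyc}(\hat Y)\le|S|-|C|+en.\tag{1}$$

As $\mathrm{cyc}(Y^0)\ge|S|$, the loss has risen by at least $(p-e)H$. This proves (ii).

**Step 5: Lipschitz discriminators.** Let $g^M$ be the loss with $M$-Lipschitz $f$. Then $-H\le g^M\le g_{\rm R}$. Also $h(t)>h(0)$ for $t>0$, so a small bump of $f$ at an uncovered data point gives $g^M>-H$. Thus $g^M$ and $g_{\rm R}$ have the same minimizers when $\mathcal Y$ fits $[n]$.

Take $Y$ and $\hat Y$ from Step 4. Let $D_j\le n$ count the non-cyclic indices on the walk that starts at $j$ in $\hat Y$, including $j$ itself. Put $T=Mr/n$ and

$$f(y)=\max_j\ TD_j\,\big(1-\|y-x_j\|/r\big)_+.$$

This $f$ is $M$-Lipschitz. The difference $f(x_i)-f(y_i)$ is $0$ if $i$ is cyclic in $\hat Y$, and at least $T$ otherwise. So $g^M(Y)\ge-H\,\mathrm{cyc}(\hat Y)/n+h(T)$. By (1),

$$g^M(Y)-g^M(Y^0)\ge(p-e)H+h(T),$$

and $h(T)=o_P(1)$. This proves (iii). $\square$

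### C.2 Proof of Example 4.1

Sort the latent points of $S$, and let $y_1,\dots,y_\ell$ be their targets. Place one unit at each midpoint between consecutive latent points. As the slopes tend to infinity, the interpolation equations tend to an invertible system with solution

$$a_0=(y_1+y_\ell)/2,\qquad a_j=(y_{j+1}-y_j)/2.$$

This solution has $\ell_1$ norm at most $1$ for sorted targets, and at most $(n+1)/2$ in general. So large finite slopes interpolate exactly within the budgets $B=2$ and $B=n$ respectively.

To bound $\mathcal R$, split $[n]$ into $J$ groups with one representative each. Suppose that the average of $\|y_i-y_{\mathrm{rep}(i)}\|$ is at most $\omega$ for all $Y\in\mathcal Y$. The signs in a group of size $\ell$ have expected absolute sum at most $\sqrt\ell$, so

$$\mathcal R(\mathcal Y)\le\omega+\sqrt{J/n}.\tag{2}$$

Here $G$ has total variation at most $2B$. Groups of $\ell$ consecutive latent points therefore give $\omega\le2B\ell/n$. Taking $\ell=\lceil\sqrt{n/B}\rceil$ gives $\mathcal R\to0$. $\square$

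## Appendix D. Proof of Theorem 4

### D.1 Layouts and a Giant Cycle

Number the latent points lexicographically, so that grid neighbours have indices at most $W=n/m$ apart. For an integer $q\ge2/\eta$, partition the cube into $K=q^d$ cells $Q_1,\dots,Q_K$ of side $1/q$. Use a snake order, so that the closures of consecutive cells meet and $0\in Q_K$.

A *layout* is a nondecreasing map $c:[t]\to[K]$ that takes every value at least $W$ times. Indices at most $W$ apart then receive equal or consecutive cells. Hence

$$y_i\in Q_{c(i)}\text{ for all }i\quad\Longrightarrow\quad\|y_i-y_j\|\le\eta\ \text{ whenever }|i-j|\le W.\tag{3}$$

**Lemma D.1.** Suppose $K=o(\min\{m,\sqrt n\})$. Let $A$ be Borel with $\beta=\mu(A)>0$, and put $S=\{i:x_i\in A\}$ and $p_a=\mu(A\cap Q_a)/\beta$. There are a deterministic layout $c$ on $[n]$ and a point $Y^0\in\mathcal Y_\eta$ such that:

- $\sum_a\big||c^{-1}(a)|-np_a\big|=o(n)$;
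- $y_i^0\in Q_{c(i)}$ for all $i$;
- $Y^0$ has a cycle $C\subseteq S$ with $|S\setminus C|=o_P(n)$.

*Proof.* Give cell $a$ a number $n_a$ of indices equal to $W$ plus a rounding of $(n-KW)p_a$, with $\sum_an_a=n$. Then $\sum_a|n_a-np_a|\le3KW=o(n)$.

Build a directed multigraph on the cells. Each $i\in S$ is an edge from the cell containing $x_i$ to $c(i)$. The number $N_{ab}$ of edges from $a$ to $b$ is Binomial$(n_b,\beta p_a)$, so

$$\mathbb E\sum_{a,b}|N_{ab}-n\beta p_ap_b|\le\sum_{a,b}\sqrt{n_bp_a}+3KW\le K\sqrt n+3KW=o(n).$$

Keep $\min\{N_{ab},N_{ba}\}$ edges from $a$ to $b$. The kept counts also deviate from $n\beta p_ap_b$ by $o_P(n)$ in total, and every in-degree now equals the corresponding out-degree.

For a connected component $\Gamma$, write $p(\Gamma)=\sum_{a\in\Gamma}p_a$. All kept edges lie inside components, so

$$n\beta-o_P(n)\le n\beta\sum_\Gamma p(\Gamma)^2+o_P(n)\le n\beta\max_\Gamma p(\Gamma)+o_P(n).$$

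Thus some component has $p(\Gamma)=1-o_P(1)$, and it contains $n\beta-o_P(n)$ edges.

Take an Euler circuit of this component. If edge $i'$ follows edge $i$, then $x_{i'}\in Q_{c(i)}$, and we set $y^0_i=x_{i'}$. Put every other $y_i^0$ at the centre of $Q_{c(i)}$. The edges of the circuit form one cycle $C$, and $Y^0\in\mathcal Y_\eta$ by (3). $\square$

Taking $A$ to be the whole cube shows that every minimizer has $\mathrm{cyc}=n-o_P(n)$.

### D.2 Proof of Parts (i)–(iii) (RpGAN)

**Part (i).** Here $\mathcal Y_\eta=([0,1]^d)^n$. Move a non-cyclic $y_i$ straight towards $x_i$ until $\mathrm{cyc}$ first increases. No existing cycle is disturbed. Repeating this reaches $\mathrm{cyc}=n$.

**Part (ii).** Assume $\varepsilon<1$, and put $\rho=(1-\eta)/4$. Choose $v,v'$ in the support of $\mu$ with $\|v-v'\|=1$, and fix $q\ge\max\{2/\eta,1/\rho\}$. Let $U$ be a Borel subset of the $\rho$-ball around $v$ with mass $\alpha\in(0,\varepsilon/4]$.

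Apply Lemma D.1 with $A$ the complement of $U$. It gives $Y^0$ and a cycle $C$ with $|C|=(1-\alpha-o_P(1))n$. Some cell $Q_b$ with $p_b>0$ meets the $\rho$-ball around $v'$, and then $\mathrm{dist}(Q_b,U)\ge1-3\rho>\eta$.

For large $n$, the interval $c^{-1}(b)$ contains at least $p_bn/3$ disjoint pairs $(i,i+1)$ of grid neighbours. Fix such a family of pairs, and call $i$ *blocked* if $x_i\in U$ and $i+1\in C$. Each pair has $x_i\in U$ and $i+1\in S$ independently with probability $\alpha(1-\alpha)$. Since $|S\setminus C|=o_P(n)$, at least $\lambda n$ indices are blocked with probability tending to $1$, where $\lambda=\alpha(1-\alpha)p_b/4$.

Let $Y\in\mathcal Y_\eta$ agree with $Y^0$ on $C$. If $i$ is blocked, then $y_{i+1}\in Q_b$, so $y_i\notin U$. If $i$ is also cyclic, its arrow must end in $S\setminus C$, because $i\notin C$ and distinct cycles are disjoint. Different cyclic indices have different successors. So at most $|S\setminus C|$ blocked indices are cyclic, and

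$$\mathrm{cyc}(Y)\le(1-\lambda+o_P(1))n.$$

Consequently, with probability tending to $1$, every such $Y$ has loss at least $\kappa=\lambda H/2$ above the minimum. This includes $Y^0$. Lemma 3.2(b) now gives

$$\mathrm{depth}(Y^0)\ge(2|C|-n)H/n=(1-2\alpha-o_P(1))H.$$

Finally, $\Delta_{\rm R}\le H$ because $\mathcal Y_\eta$ is convex.

**Part (iii).** Apply (2) to subcubes of the grid with side $\ell=\lceil\eta^{-1/2}\rceil$. This gives

$$\mathcal R(\mathcal Y_\eta)\le k\ell\eta+(1/\ell+1/m)^{k/2}\to0.$$

Take $Y^0$ and $C$ from Lemma D.1 with $q=\lceil2/\eta\rceil$. Repeat Steps 2–4 of Appendix C.1 with two changes.

- Apply Step 2 to $S$, which is a uniform subset given its size. Since $|S\setminus C|=o_P(n)$, we again have $\Xi=o_P(1)$ for $C$.
- In Step 4, minimizers reach all but $o_P(n)$ data points, so they are still not pinned.

Step 3 shows that $Y^0$ collapses onto $A$. By (1), every path to a minimizer contains a point with $\mathrm{cyc}\le|S\setminus C|+en=o_P(n)$. On the other hand, $\mathrm{cyc}(Y^0)\ge\beta n-o_P(n)$. $\square$

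### D.3 Proof of Part (iv) (SepGAN)

**Step 1: Moves without the constraint.** If $\nu_j$ generated points equal $x_j$, then $g_{\rm SP}=\frac1{2n}\sum_j\xi(\nu_j)$. The function $\xi$ is convex and nonincreasing, with $\xi(0)=0$. So its decrements lie in $[0,2H']$, and the first one is the largest. This has two consequences:

- Changing one point changes $g_{\rm SP}$ by at most $H'/n$.
- Moving a duplicate, or a point off the data, to an uncovered data point does not increase $g_{\rm SP}$.

Fix $Y\in\mathcal Y_\eta$. Use moves of the second kind to reach a permutation of $X$, and then sort it by transpositions. This gives tuples $Y=Y^{(0)},\dots,Y^{(T)}=X$ in the cube, each differing from the next in one coordinate, with $g_{\rm SP}(Y^{(j)})\le g_{\rm SP}(Y)+H'/n$. They need not lie in $\mathcal Y_\eta$.

**Step 2: Sorted lists.** Take $q=\lceil2/\eta\rceil$, so that $2\le K\le(3/\eta)^d$. The *padding* consists of $W$ copies of each cell centre and $W$ copies of $0$. Its size is $b=(K+1)W$. If $b\ge n$, the claimed bound is at least $H'$ and follows from the convexity of $\mathcal Y_\eta$. So assume $b<n$.

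Fix a total order on the cube that lists $Q_1,\dots,Q_K$ in turn and puts $0$ last. The sorted list of any multiset containing the padding follows a layout, and ends with $W$ zeros.

For a tuple $V$ in the cube and $b\le t\le n$, define $\Lambda_t(V)$ as follows.

- Its first $t$ entries are the sorted list of the padding together with $v_{b+1},\dots,v_t$.
- Its entry $i>t$ is $v_i$ with each coordinate capped at $\eta\lfloor(i-t)/W\rfloor$.

By (3), $\Lambda_n(V)\in\mathcal Y_\eta$ for every $V$. We also have $\Lambda_t(Y)\in\mathcal Y_\eta$ for every $t$. Indeed, let $i<j$ be grid neighbours, so that $j-i\le W$.

- If $j\le t$, use (3).
- If $i>t$, then both the original points and their caps differ by at most $\eta$.
- If $i\le t<j$, then entry $i$ is $0$ and entry $j$ is capped at $\eta$ or less.

The caps alter at most $KW$ entries. So, as multisets, $\Lambda_t(V)$ and $V$ differ in at most $b+KW\le3KW$ points.

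**Step 3: Exchanging one element.** Suppose we wish to replace one non-padding element of a sorted list by a new value. Let it take, in order, the values of the other elements that lie between its old and new values, and then the new value. Consecutive sorted lists differ in at most one entry, and all of them contain the padding. We call this sequence an *exchange*.

**Step 4: The path.** We build a chain in $\mathcal Y_\eta$ from $Y$ to $\Lambda_n(X)$.

1. Go from $Y$ to $\Lambda_b(Y)$. This changes at most $3KW$ entries.
2. For $t=b,\dots,n-1$, go from $\Lambda_t(Y)$ to $\Lambda_{t+1}(Y)$. First append a zero to the sorted list and shift the caps by one index, which changes at most $KW$ entries. Then exchange that zero for $y_{t+1}$.
3. For each $j<T$, go from $\Lambda_n(Y^{(j)})$ to $\Lambda_n(Y^{(j+1)})$ by at most one exchange.

The check in Step 2 applies to every intermediate tuple, so the whole chain lies in $\mathcal Y_\eta$. Consecutive tuples differ in at most $3KW$ entries. As a multiset, each tuple differs from some $Y^{(j)}$ in at most $3KW+1$ points.

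Join consecutive tuples by segments, which lie in $\mathcal Y_\eta$ by convexity. Each point of the resulting path differs, as a multiset, from some $Y^{(j)}$ in at most $6KW+1$ points. By Step 1, its loss is at most

$$g_{\rm SP}(Y)+(6KW+2)H'/n\ \le\ g_{\rm SP}(Y)+7KH'/m.$$

The same construction joins a minimizer $Y^*$ of $g_{\rm SP}$ on $\mathcal Y_\eta$ to $\Lambda_n(X)$, and $g_{\rm SP}(Y^*)\le g_{\rm SP}(Y)$. Following the first path and then the reverse of the second gives

$$\mathrm{depth}(Y)\le7KH'/m\le7(3/\eta)^dH'n^{-1/k}.\qquad\square$$
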